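\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\val}{val}

\title{\Large\bf Gaussian long memory with many seasonal periods. Minimax risk and worst-case exponential loss of the log-periodogram regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a Gaussian seasonal fractional model with $N$ known periods, held fixed as the sample size grows. The short-memory log-spectrum lies in a given H\"older ball of exponent $0<\al\le2$. The asymptotic minimax mean squared error of each memory parameter is determined for every set of periods, up to constants that depend only on $\al$. For a fixed period, $N-1$ further periods multiply this risk by a factor of order $N^{2/(2\al+1)}$ in the worst case. The log-periodogram regression of Reisen, Palma, Arteche and Zamprogno (2010), extended to $N$ periods, can be far from this bound even with its best deterministic narrow bandwidth. For $\al<2$, the worst ratio of its risk to the minimax risk is $e^{\Theta(N)}$. For $\al=2$, the ratio is already unbounded for two periods $1$ and $s$, where it is at least of order $s^{2/5}$. An estimator with a separate bandwidth at each seasonal frequency attains the minimax order.
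\end{abstract}

\section{Introduction}

A series recorded at short intervals often carries several cycles at once, and each of them may be persistent. The seasonal fractional model gives every period its own memory parameter. Different periods share harmonics, so their parameters have to be separated from one another as well as from the short-memory dynamics. The aim of this work is to determine what that separation costs, and whether least squares on the log-periodogram pays more than is necessary.

Let $S$ be a known set of $N$ distinct positive integers. Let $X_1,\dots,X_n$ be observed from a zero-mean stationary Gaussian process satisfying
\begin{equation}\label{model}
\prod_{t\in S}(1-B^t)^{d_t}X_k=\nu_k ,
\end{equation}
where $B$ is the backshift operator and $\nu_k$ has spectral density $e^{\theta(\la)}$. The spectral density $f$ of $X_k$ is then given by
\begin{equation}\label{spec}
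\log f(\la)=\theta(\la)+\sum_{t\in S}d_t\,\ell_t(\la),\qquad \ell_t(\la)=-2\log|2\sin(t\la/2)| .
\end{equation}

For $S=\{1\}$, the regression of Geweke and Porter-Hudak (1983) was analysed by Robinson (1995) and Hurvich, Deo and Brodsky (1998). Giraitis, Robinson and Samarov (1997) proved that $n^{-2\al/(2\al+1)}$ is the best order of the mean squared error under smoothness $\al\le2$, and that a log-periodogram regression attains it. Other smoothness classes were treated by Iouditsky, Moulines and Soulier (2001) and Soulier (2009). Arteche and Robinson (2000) developed local inference at seasonal frequencies, and Chan and Tsai (2012) studied parametric models with any number of periods.

The closest work is that of Reisen, Palma, Arteche and Zamprogno (2010). They pool all seasonal frequencies in one ordinary least squares (OLS) regression with a common bandwidth. They give its asymptotic bias and variance for two periods, one of which divides the other.

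The power of $n$ in the risk turns out to be the same for every fixed $S$. The question is therefore how the factor in front of it depends on $S$, and the lower bounds just cited do not address this. The variance of the regression is governed by the matrix $(\gcd(t,t'))$. This matrix appears in Selberg's sieve (Montgomery and Vaughan, 2007, Ch.~3) and in the theory of GCD sums (Aistleitner, Berkes and Seip, 2015; de la Bret\`eche and Tenenbaum, 2019). Once bias is included, the extremal problem is no longer quadratic. Its worst case is shown here to be polynomial in $N$ for the best estimator and at least exponential in $N$ for OLS.

The following uniform condition replaces the local expansion assumed by Reisen et al.\ (2010).

\medskip
{\bf Assumption 1:} For given $0<\al\le2$ and $L>0$, the function $\theta$ is even and $2\pi$-periodic, and for all $x,y$,
\[
|\theta(x)-\theta(y)|\le L|x-y|^{\al}\ \text{ if }\al\le1,\qquad
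|\theta'(x)-\theta'(y)|\le L|x-y|^{\al-1}\ \text{ if }\al>1 .
\]

Any stationary and invertible ARMA process satisfies this with $\al=2$ and some $L$. In all limits, $n\to\infty$ with $S$ fixed. The letters $c$ and $C$ denote positive constants that depend only on $\al$.

Section 2 introduces two extremal problems on the seasonal frequencies and bounds them in Propositions 1 and 2. Section 3 defines the estimators and gives the minimax risk (Theorem 1), its worst case over $N$ periods (Theorem 2) and the loss of OLS (Theorem 3 and Proposition 3). Section 4 contains examples and Section 5 concludes. The results of Section 3 are proved in Appendix A.

\section{Model properties}

Frequencies are regarded as elements of the group $\mathbb R/2\pi\mathbb Z$. Put
\[
H_t=\{\om:t\om=0\},\qquad \Omega=\bigcup_{t\in S}H_t,\qquad D_d(\om)=\sum_{t\in S}d_t\one_{H_t}(\om).
\]
Then $|H_t\cap H_{t'}|=\gcd(t,t')$ and
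\[
f(\la)=e^{\theta(\la)}\prod_{\om\in\Omega}|1-e^{\ii(\la-\om)}|^{-2D_d(\om)} .
\]
Thus $D_d(\om)$ is the memory at the frequency $\om$. The next condition ensures stationarity and invertibility.

\medskip
{\bf Assumption 2:} $\max_\om|D_d(\om)|\le D_0$ for a given $D_0\in(0,1/2)$.
\medskip

Fix $s\in S$. A function $u:\Omega\to\mathbb R$ is called \emph{admissible} for $s$ if
\begin{equation}\label{adm}
\sum_{\om\in H_t}u(\om)=\one\{t=s\}\qquad\text{for all }t\in S .
\end{equation}
This says that $d_s=\sum_\om u(\om)D_d(\om)$ for all $d$. The functions $\one_{H_t}$ are linearly independent, because a frequency of order $t$ lies in no $H_{t'}$ with $t'<t$. Hence admissible functions exist, and $G=(\gcd(t,t'))_{t,t'\in S}$ is invertible. Define
\[
\gamma=\frac{\al}{\al+1},\qquad r=1+\gamma,\qquad q=2+\frac1\al ,
\]
so that $1/r+1/q=1$, and let
\begin{equation}\label{V}
V(S,s)=\min\Big\{\sum_{\om\in\Omega}|u(\om)|^r:\ u\text{ admissible for }s\Big\}.
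\end{equation}
The minimizer $u_s$ is unique by strict convexity, and is therefore even. H\"older's inequality gives
\begin{equation}\label{single}
V(S,s)\ge V(\{s\},s)=s^{-\gamma}.
\end{equation}
The admissible function of least $\ell^2$ norm is
\[
v_s=\sum_{t\in S}(G^{-1})_{st}\one_{H_t}.
\]
It will be seen that $V$ determines the minimax risk, while OLS uses the weights $v_s$.

The bound for $V$ rests on the following lemma, in which $\varphi$ and $\mu$ are the functions of Euler and M\"obius. The integers in $T$ may be arbitrarily large, and $T$ need not contain their divisors.

\begin{lemma}
Let $T$ be a set of at most $N$ integers greater than one. There is a finitely supported $Y:\mathbb N\to\mathbb Z$ such that
\[
Y(1)=1,\qquad \sum_{k\mid t}Y(k)=0\ \ (t\in T),\qquad
\sum_k\frac{|Y(k)|^r}{\varphi(k)^\gamma}\le CN^{1-\gamma}.
\]
\end{lemma}

\begin{proof}
The construction starts from $\mu$ truncated at $N$. Each remaining constraint is repaired by a short dilated copy of $\mu$. Put $\ep=\gamma/12$, $T^*=\{t\in T:t>N\}$, $A_t=t/N$, and
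\[
M(t,x)=\sum_{k\mid t,\ k\le x}\mu(k),\qquad \tau(t;A)=\#\{e\mid t:\ e\le A\}.
\]
For $x\ge1$ one has $M(1,x)=1$, and $M(t,x)=0$ if $1<t\le x$. Define
\begin{equation}\label{Y}
Y(k)=\mu(k)\one\{k\le N\}+\sum_{t\in T^*}y_t\sum_{e\le A_t^\ep}\mu(e)\one\{k=et\},
\end{equation}
where, in increasing order of $t\in T^*$,
\begin{equation}\label{rec}
y_t=-M(t,N)-\sum_{t'\in T^*,\ t'\mid t,\ t'<t}y_{t'}\,M(t/t',A_{t'}^\ep).
\end{equation}
Then $Y(1)=1$ and $\sum_{k\mid t}Y(k)=0$ for every $t\in T$.

\emph{Size of $y_t$.} Write $\tau_t=\tau(t;A_t)$. Since $M(t,N)=-\sum_{k\mid t,\,k>N}\mu(k)$, passing to complementary divisors gives $|M(t,N)|\le\tau_t$. In the sum in \eqref{rec}, $e=t/t'$ is a divisor of $t$ with $1<e<A_t$. So the sum has at most $\tau_t-1$ terms, and in each of them $|M(e,A_{t'}^\ep)|\le\tau_t$. A term vanishes unless $e>A_{t'}^\ep$, that is, unless $A_{t'}<A_t^\zeta$ with $\zeta=1/(1+\ep)$. Hence
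\[
|y_t|\le\tau_t^2\max\big\{1,\ |y_{t'}|:\ t'\in T^*,\ t'\mid t,\ A_{t'}<A_t^\zeta\big\}.
\]
As $\tau(t';A)\le\tau(t;A)$ when $t'\mid t$, induction gives $|y_t|\le\prod_{j\ge0}\tau(t;A_t^{\zeta^j})^2$. Choose an integer $J$ with $2\zeta^J/(1-\zeta)\le\ep$, and use $\tau(t;A)\le A$ in the factors with $j\ge J$. This yields
\begin{equation}\label{yt}
|y_t|\le A_t^\ep\,\tau(t;A_t)^{2J}.
\end{equation}

\emph{Summation.} For a fixed integer $l\ge1$, uniformly in $x\ge1$ and $A\ge2$,
\[
\sum_{t\le x}\tau(t;A)^l\le\sum_{e_1,\dots,e_l\le A}\frac{x}{\operatorname{lcm}(e_1,\dots,e_l)}
\le x\prod_{p\le A}\sum_{j\ge0}\frac{(j+1)^l}{p^j}=O_l\big(x(\log A)^{2^l}\big)
\]
by Mertens' theorem. Also $\sum_{t\le x}(t/\varphi(t))^l=O_l(x)$ (Montgomery and Vaughan, 2007, Ch.~2).

For $A=2,4,8,\dots$, let $T_A=\{t\in T^*:A/2<A_t\le A\}$ and $F(t)=\tau(t;A)^{4J}t/\varphi(t)$. Apply H\"older's inequality with $l=\lceil1/\ep\rceil$, and then the Cauchy--Schwarz inequality with the two moment bounds. Since $|T_A|\le N$,
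\[
\sum_{t\in T_A}F(t)\le N^{1-1/l}\Big(\sum_{t\le AN}F(t)^l\Big)^{1/l}\le CNA^{2\ep}.
\]
By \eqref{yt} and $r<2$,
\[
\sum_{t\in T_A}\frac{|y_t|^r}{\varphi(t)^\gamma}\le A^{2\ep}(AN/2)^{-\gamma}\sum_{t\in T_A}F(t)\le CN^{1-\gamma}A^{4\ep-\gamma}.
\]
Use the norm $\|Y\|=(\sum_k|Y(k)|^r\varphi(k)^{-\gamma})^{1/r}$. The part of \eqref{Y} that comes from $T_A$ is a sum of at most $A^\ep$ functions, one for each $e$. Since $\varphi(et)\ge\varphi(t)$, this part has norm at most $C(N^{1-\gamma}A^{6\ep-\gamma})^{1/r}$. These bounds are summable over $A$, because $6\ep-\gamma=-\gamma/2$. For the first term of \eqref{Y}, partial summation gives $\sum_{k\le N}\varphi(k)^{-\gamma}\le CN^{1-\gamma}$.
\end{proof}

\begin{prop}
Let $N\ge2$ and $\kappa=\min\{s/\varphi(s),\log N\}$.
\begin{itemize}
\item[(a)] Every set $S$ of $N$ periods containing $s$ satisfies $V(S,s)\le C\kappa^\gamma s^{-\gamma}N^{1-\gamma}$.
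\item[(b)] If $S=\{s,2s,\dots,Ns\}$, then $V(S,s)\ge\frac12s^{-\gamma}N^{1-\gamma}$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Let $\val_p$ denote the exponent of the prime $p$. For each $t\in S$ that is not a multiple of $s$, choose a prime with $\val_p(t)<\val_p(s)$. Let $P$ be the set of chosen primes. They divide $s$ and there are fewer than $N$ of them, so $\prod_{p\in P}(1-1/p)\ge c/\kappa$ by Mertens' theorem. The sets
\[
F_k=\{\om:\ \ord(s\om)=k,\ \ \val_p(\ord\om)\ge\val_p(s)\text{ for all }p\in P\},\qquad k\ge1,
\]
are disjoint. Counting prime by prime gives
\[
|F_k|=s\varphi(k)\prod_{p\in P,\ p\nmid k}(1-1/p)\ge cs\varphi(k)/\kappa .
\]
If $t\in S$ is not a multiple of $s$, then $F_k\cap H_t$ is empty. If $t=as$, then $F_k\subset H_t$ when $k\mid a$, and $F_k\cap H_t$ is empty otherwise. Apply Lemma 1 to $T=\{a>1:as\in S\}$. The restriction of $\sum_kY(k)\one_{F_k}/|F_k|$ to $\Omega$ is admissible. Hence $V(S,s)\le\sum_k|Y(k)|^r|F_k|^{-\gamma}$, which gives the bound.

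(b) Let $u$ be admissible. For $k\le N$, let $Y(k)$ be the sum of $u$ over the $s\varphi(k)$ frequencies with $\ord(s\om)=k$. By \eqref{adm}, $\sum_{k\mid a}Y(k)=\one\{a=1\}$ for $a\le N$, so $Y(k)=\mu(k)$. H\"older's inequality gives $\sum|u|^r\ge\sum_{k\le N}\mu(k)^2(s\varphi(k))^{-\gamma}$. At least half of the integers up to $N$ are squarefree, and $\varphi(k)\le N$.
\end{proof}

The least squares weights behave differently. The periods are called \emph{nested} if each of them divides the next.

\begin{prop}
\begin{itemize}
\item[(a)] For every $N\ge6$ there is a set $S$ of $N$ periods, containing $1$, with $V(S,1)\le2$ and $\|v_1\|_1\ge4^{N/5-1}$.
\item[(b)] For every $S$ and $s\in S$, $\|v_s\|_1\le6^N$ and $s\|v_s\|_2^2\le8^N$.
\item[(c)] If the periods are nested, then $\|v_s\|_1\le2$ and $s\|v_s\|_2^2\le3$.
\end{itemize}
\end{prop}

\begin{proof}
(a) The example realizes, under divisibility, the layered partial order that is known to have an exponentially large M\"obius function; see Ziegler (1991). Let $h=\lfloor(N-1)/5\rfloor$, and let $P_1,\dots,P_h$ be disjoint sets of five primes. Layer $i$ consists of the five numbers
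\[
p\prod_{p'\in P_1\cup\dots\cup P_{i-1}}p',\qquad p\in P_i .
\]
Let $S$ consist of $1$, the $h$ layers and $N-1-5h$ further primes. Every member of a layer divides every member of a higher layer.

Write $v_1=\sum_ty_t\one_{H_t}/t$. Condition \eqref{adm} becomes
\[
\sum_{t'\in S}\frac{\gcd(t,t')}{t'}\,y_{t'}=\one\{t=1\},\qquad t\in S .
\]
Let all the primes tend to infinity with $N$ fixed. The coefficients tend to $\one\{t'\mid t\}$, which form a triangular matrix with unit diagonal. Hence $y$ converges to the solution $y^0$ of the limiting system. This solution has $y^0_1=1$ and $y^0_t=-(-4)^{i-1}$ on layer $i$.

The sum of $v_1$ over the frequencies of order exactly $t$ is $\sum_{t'\in S,\,t\mid t'}y_{t'}\varphi(t)/t'$, which tends to $y_t^0$. Therefore $\liminf\|v_1\|_1\ge5\cdot4^{h-1}>4^{N/5-1}$. On the other hand, $V(S,1)^{1/r}\le\|v_1\|_r\le\sum_t|y_t|t^{-1/q}\to1$. Both claims thus hold for large enough primes.

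(b) Write $v=v_s$ and list the periods as $t_1<\dots<t_N$. Put $W_0=\emptyset$, $W_l=H_{t_1}\cup\dots\cup H_{t_l}$, $w_l=|W_l|$ and $E_l=W_l\setminus W_{l-1}$. Each earlier group meets $H_{t_l}$ inside a subgroup of prime index. Removing $j-1$ earlier groups therefore leaves at least $2^{1-j}t_l$ elements of $H_{t_l}$. It follows that
\begin{equation}\label{cells}
|E_{i+j}|\ge2^{1-j}t_{i+j}-w_i,\qquad t_{i+j}\ge(w_{i+j}-w_i)/j .
\end{equation}

Let $A_i=1+\sum_{W_i}|v|$. Form a function that equals $v$ on $W_i$ and is constant on each $E_{i+j}$, with total mass $x_j$ there. Since $E_l\subset H_{t_l}\subset W_l$, the masses can be chosen successively to make this function admissible. They satisfy $|x_j|\le A_i+\sum_{j'<j}|x_{j'}|$, so $|x_j|\le2^{j-1}A_i$. As $v$ has least $\ell^2$ norm,
\begin{equation}\label{tail}
\sum_{\Omega\setminus W_i}v^2\le A_i^2\sum_{j=1}^{N-i}\frac{4^{j-1}}{|E_{i+j}|}.
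\end{equation}
When $i=0$, the masses vanish for periods smaller than $s$, and all other cells have at least $2^{1-N}s$ elements. This gives $s\|v\|_2^2\le8^N$.

For the $\ell^1$ bound, \eqref{tail} is applied at indices selected as in Riesz's rising sun lemma. Start from $i=0$. Given a selected index $i<N$, select next an index $i'>i$ that minimizes $w_l32^{-l}$ over $l>i$. Put $k=i'-i$. For all $j\ge1$, the selections of $i$ and $i'$ give
\[
w_{i+j}\ge32^jw_i,\qquad w_{i+j}\ge32^{j-k}w_{i'} .
\]
By the first inequality and \eqref{cells}, $|E_{i+j}|\ge w_{i+j}(2^{-j}/j-32^{-j})\ge4^{-j}w_{i+j}$. By the second, the right side of \eqref{tail} is then at most $A_i^232^k/(4w_{i'})$. The Cauchy--Schwarz inequality on $W_{i'}\setminus W_i$ gives
\[
A_{i'}\le A_i\big(1+\tfrac12\,32^{k/2}\big)\le6^kA_i .
\]
Since $A_0=1$, it follows that $A_N\le6^N$.

(c) For nested periods the $\one_{H_{t_l}}$ and the $\one_{E_l}$ span the same space. So if $s=t_l$, then $v_s=\one_{E_l}/|E_l|-\one_{E_{l+1}}/|E_{l+1}|$, where the second term is absent for $l=N$. Here $|E_l|\ge s/2$ and $|E_{l+1}|\ge s$.
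\end{proof}

\section{Estimators of the seasonal memory parameters}

Let $I(\la)=(2\pi n)^{-1}|\sum_{k=1}^nX_ke^{-\ii k\la}|^2$ and $\la_j=2\pi j/n$. The estimators use the frequencies $x=\om+\la_j$ with $\om\in\Omega$ and $j\ge1$. Since $I(\om-\la_j)=I(-\om+\la_j)$, these cover both sides of every pole without repetition. For a bandwidth $m$, put
\[
z_{j,m}=-2\Big(\log j-\frac1m\sum_{k=1}^m\log k\Big),\qquad \sigma_m=\sum_{j=1}^mz_{j,m}^2\sim4m .
\]

\subsection{The OLS estimator}

The estimator $\hat d$ is the vector of slopes in the least squares regression of $\log I(x)$ on $(\ell_t(x))_{t\in S}$ over $\om\in\Omega$ and $1\le j\le m$, with one intercept for each set $\{\om,-\om\}$. For two nested periods, this is the locally centred regression of Reisen et al.\ (2010).

\medskip
{\bf Assumption 3:} The bandwidth $m=m(n)$ is deterministic, $m\to\infty$ and $m/n\to0$.

\subsection{An estimator with one bandwidth per frequency}

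For $s\in S$ and each $\om$ with $u_s(\om)\ne0$, let
\begin{equation}\label{band}
m_{s,\om}=\big\lfloor nh_s|u_s(\om)|^{1/(\al+1)}\big\rfloor,\qquad h_s=\big(L^2nV(S,s)\big)^{-1/(2\al+1)} .
\end{equation}
For $j\le m_{s,\om}$, give $x=\om+\la_j$ the weight $a^{(s)}_x=u_s(\om)z_{j,m_{s,\om}}/\sigma_{m_{s,\om}}$. All other weights are zero. The estimator $\tilde d$ solves the linear system
\begin{equation}\label{new}
\sum_xa_x^{(s)}\Big(\log I(x)-\sum_{t\in S}\tilde d_t\,\ell_t(x)\Big)=0,\qquad s\in S ,
\end{equation}
which is nonsingular for large $n$. It uses the values of $\al$ and $L$.

\subsection{Asymptotic risk}

All suprema of risks are over the pairs $(d,\theta)$ that satisfy Assumptions 1 and 2. With the infimum taken over all estimators, put
\[
R_n(S,s)=\inf_{T_n}\sup E(T_n-d_s)^2,\qquad \rho_n=L^{2/(2\al+1)}n^{-2\al/(2\al+1)} .
\]

\begin{theorem}
Under Assumptions 1 and 2, for every fixed $S$ and $s\in S$,
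\[
c\,V(S,s)^{2/r}\le\liminf_{n\to\infty}\frac{R_n(S,s)}{\rho_n}\le\limsup_{n\to\infty}\frac{\sup E(\tilde d_s-d_s)^2}{\rho_n}\le C\,V(S,s)^{2/r}.
\]
\end{theorem}

The constants do not depend on the periods or on their number, so different sets of periods can be compared. Define the price of the other periods and the loss of OLS by
\[
\Pi(S,s)=\limsup_{n\to\infty}\frac{R_n(S,s)}{R_n(\{s\},s)},\qquad
\Lambda(S,s)=\inf_{m(\cdot)}\limsup_{n\to\infty}\frac{\sup E(\hat d_s-d_s)^2}{R_n(S,s)} .
\]
The infimum is over all bandwidths that satisfy Assumption 3. They may depend on $S$, $s$, $\al$ and $L$.

\begin{theorem}
Under Assumptions 1 and 2, for $N\ge2$, $s\ge1$ and $\kappa=\min\{s/\varphi(s),\log N\}$,
\[
cN^{2/(2\al+1)}\le\sup_{|S|=N,\ s\in S}\Pi(S,s)\le C\kappa^{2\al/(2\al+1)}N^{2/(2\al+1)} .
\]
The lower bound holds for $S=\{s,2s,\dots,Ns\}$. In particular, for each fixed $s$ the worst price has exact order $N^{2/(2\al+1)}$.
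\end{theorem}

For a fixed $s$, the worst $N$ periods thus have the same effect on the order of the risk as replacing $L$ by $NL$.

\begin{theorem}
Suppose that Assumptions 1, 2 and 3 hold, and let
\[
U(S,s)=\|v_s\|_1^{2/(2\al+1)}\,\|v_s\|_2^{4\al/(2\al+1)}\,V(S,s)^{-2/r}.
\]
\begin{itemize}
\item[(a)] $\Lambda(S,s)\ge cU(S,s)$. If $\al<2$, then also $\Lambda(S,s)\le CU(S,s)$.
\item[(b)] For every $N\ge6$ there is a set $S$ of $N$ periods, containing $1$, such that
\[
\Pi(S,1)\le C\qquad\text{and}\qquad\Lambda(S,1)\ge c\,2^{4N/(10\al+5)} .
\]
\item[(c)] If $\al<2$, then $\Lambda(S,s)\le C\,36^N$ for all $S$ and $s\in S$, and $\Lambda(S,s)\le C$ when the periods are nested.
\end{itemize}
\end{theorem}

In part (b) the additional periods cost the best estimator only a bounded factor, while they cost OLS an exponential one. The restriction $\al<2$ in part (c) is necessary, as a particular case with two nested periods shows.

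\begin{prop}
Let $\al=2$ and $S=\{1,s\}$ with $s\ge2$. Under Assumptions 1, 2 and 3,
\[
\Lambda(S,1)\ge c\,s^{2/5}.
\]
Moreover, let $\theta(\la)=L\cos\la$ and $m\asymp n^{4/5}$. Let $\bar d$ be defined as in \eqref{new}, with the weights $v_t$ in place of $u_t$ and with all bandwidths equal to $m$. Then
\[
E(\bar d_1)-d_1\sim\frac{Ls}{18(s-1)}\,\la_m^2,\qquad
E(\hat d_1)-d_1\sim\frac{3s-4}{2}\cdot\frac{Ls}{18(s-1)}\,\la_m^2 ,
\]
and both variances are asymptotic to $\pi^2s/(24(s-1)m)$.
\end{prop}

Theorems 1 to 3 and Proposition 3 are proved in Appendix A.

\section{Examples}

\subsection{Long-run memory and one seasonal period}

The PM$_{10}$ application of Reisen et al.\ (2010) has periods $1$ and $7$. For these periods and the spectrum in Proposition 3, the asymptotic bias of $\hat d_1$ is $8.5$ times that of $\bar d_1$, at equal variance. For $s=12$ and $s=24$ the factors are $16$ and $34$.

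The cause is that $\ell_1$ is not constant on the bands around the nonzero seasonal frequencies. On each band its slope is correlated with the slope of $\theta$, and these contributions add up. The weights of $\bar d$ are symmetric about each pole, so the slope of $\theta$ cancels.

\subsection{Periods closed under taking divisors}

Suppose that $S$ contains all divisors of its members. For $s=1$, condition \eqref{adm} forces total mass $\mu(k)$ on the frequencies of order $k\in S$. Hence $u_1=v_1=\mu(k)/\varphi(k)$ on those frequencies, and
\[
V(S,1)=\sum_{k\in S}\frac{\mu(k)^2}{\varphi(k)^\gamma},\qquad
\|v_1\|_1=\sum_{k\in S}\mu(k)^2,\qquad
\|v_1\|_2^2=\sum_{k\in S}\frac{\mu(k)^2}{\varphi(k)} .
\]
For squarefree $k$, rule \eqref{band} assigns to a frequency of order $k$ a bandwidth proportional to $\varphi(k)^{-1/(\al+1)}$.

For $S=\{1,\dots,N\}$ the three sums have orders $N^{1-\gamma}$, $N$ and $\log N$. The price $\Pi(S,1)$ has order $N^{2/(2\al+1)}$. When $\al<2$, a common bandwidth loses a further factor of order $(\log N)^{2\al/(2\al+1)}$.

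\section{Conclusions}

For Gaussian models with known periods and H\"older smoothness $\al\le2$, the asymptotic minimax risk is described, up to constants depending on $\al$, by the convex problem \eqref{V}. For a fixed target period it grows at worst as $N^{2/(2\al+1)}$. When $\al<2$, the pooled regression is within a constant of this risk for nested periods, and its worst loss over arbitrary periods is exponential in $N$. When $\al=2$, its loss is unbounded even for two nested periods.

The periods are held fixed as $n\to\infty$, and those in Theorem 3(b) are very large, so no finite-sample claim is made. The base of the exponential is not determined. It is also left open whether $\kappa$ can be removed from Theorem 2 when $s$ varies with $N$.

\section*{APPENDIX A}

In this appendix, $O$ and $o$ terms may depend on $S$, $\al$, $L$ and $D_0$, and are uniform in $(d,\theta)$. Put $\eta=\min(\al,1)$, so that $\theta(x)-\theta(y)=O(|x-y|^\eta)$. Assumption 1 also gives
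\[
|\theta(\om+\la)+\theta(\om-\la)-2\theta(\om)|\le2L|\la|^\al .
\]
Let $u$ be even and let $m_\om=m_{-\om}\ge2$. Pairing $\om$ with $-\om$, and using $\sum_jz_{j,m}=0$ and $\sum_j|z_{j,m}|\le C\sigma_m$, one obtains
\begin{equation}\label{bias}
\Big|\sum_\om\frac{u(\om)}{\sigma_{m_\om}}\sum_{j\le m_\om}z_{j,m_\om}\theta(\om+\la_j)\Big|\le CL\sum_\om|u(\om)|\Big(\frac{m_\om}n\Big)^\al .
\end{equation}

The next lemma adapts the calculations of Robinson (1995) and Hurvich et al.\ (1998) to several poles.

\begin{lemma}
Let Assumptions 1, 2 and 3 hold. Let $a_x$, for $x=\om+\la_j$ with $\om\in\Omega$ and $1\le j\le m$, be deterministic weights with
\[
\sum_xa_x=0,\qquad \max_x|a_x|=O(m^{-1}\log m),\qquad \sum_xa_x^2=O(m^{-1}).
\]
Then $W=\sum_xa_x\log(I(x)/f(x))$ satisfies
\[
(EW)^2=o(m^{-1}+\rho_n),\qquad \Var W=\frac{\pi^2}6\sum_xa_x^2+o(m^{-1}+\rho_n).
\]
\end{lemma}

\begin{proof}
\emph{Leakage.} Let $K_x(\la)=(2\pi n)^{-1/2}\sum_{k=1}^ne^{\ii k(\la-x)}$. This is a unit vector of $L^2(-\pi,\pi)$, and $|K_x(\la)|^2=O(n(1+n|\la-x|)^{-2})$, with distance measured on the circle. The first step is to show that
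\begin{equation}\label{leak}
\int|K_x(\la)|^2\Big|\frac{f(\la)}{f(x)}-1\Big|d\la=O(\beta_x),\qquad \beta_x=\frac{\log2j}j+n^{-\eta}\log n .
\end{equation}
On $|\la-x|\le\la_j/2$ one has $f(\la)\asymp f(x)$ and $f(\la)/f(x)-1=O(|\la-x|/\la_j+|\la-x|^\eta)$. This region contributes $O(\beta_x)$.

Elsewhere, $|K_x(\la)|^2=O(n^{-1}(\la_j+|\la-\om|)^{-2})$. In a fixed small neighbourhood of $\om$, $f(\la)/f(x)\asymp|(\la-\om)/\la_j|^{-2D_d(\om)}$. As $2|D_d(\om)|\le2D_0<1$, the rest of that neighbourhood contributes
\[
O\Big(\frac1j\int_{\mathbb R}\frac{1+|y|^{-2D_d(\om)}}{(1+|y|)^2}\,dy\Big)=O(1/j).
\]
The complement of the neighbourhood contributes $O(n^{-1}\la_j^{-2D_0})=O(1/j)$. This proves \eqref{leak}.

Put $\xi_x=(2\pi nf(x))^{-1/2}\sum_kX_ke^{-\ii kx}$ and $Q_x=K_x(\sqrt{f/f(x)}-1)$. Then $|\xi_x|^2=I(x)/f(x)$ and $\bar\xi_x=\xi_{-x}$. Since $(\sqrt y-1)^2\le|y-1|$ for $y\ge0$, \eqref{leak} gives $\|Q_{\pm x}\|^2=O(\beta_x)$. Moreover,
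\begin{equation}\label{cov}
E\xi_x\bar\xi_y=\langle K_x+Q_x,\ K_y+Q_y\rangle .
\end{equation}
Consider all the points $\om+\la_j$ with $0<|j|\le m$. For two distinct points, $\langle K_x,K_y\rangle$ is zero if they belong to the same $\om$, and is $O(1/n)$ otherwise. Bessel's inequality, applied at each $\om$, gives
\begin{equation}\label{bessel}
\sum_y|\langle Q_x,K_y\rangle|^2\le|\Omega|\,\|Q_x\|^2 .
\end{equation}

\emph{One ordinate.} By \eqref{leak}, $p_x=E|\xi_x|^2=1+O(\beta_x)$. The region $|\la-x|\le\pi/n$ shows that $p_x$ is bounded away from zero. Let $k_x=|E\xi_x^2|/p_x\in[0,1]$. Taking $y=-x$ in \eqref{cov} gives $k_x^2=O(\beta_x)$.

In polar coordinates, $|\xi_x|^2$ has the law of $p_x\mathcal E(1+k_x\cos\Phi)$, where $\mathcal E$ is standard exponential and $\Phi$ is an independent uniform angle. The first two moments of $\log(1+k\cos\Phi)$ are $O(k^2)$, uniformly for $0\le k\le1$. Therefore
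\[
E\log|\xi_x|^2=E\log\mathcal E+O(\beta_x),\qquad \Var\log|\xi_x|^2=\pi^2/6+O(\beta_x).
\]
Let $\delta=m^{-1}\log^3m+n^{-\eta}\log n$. Then $\sum|a_x|=O(1)$ and $\sum|a_x|\beta_x=O(\delta)$, so $EW=O(\delta)$. Also $\delta^2=o(m^{-1}+\rho_n)$, because $\eta>\al/(2\al+1)$.

\emph{Two ordinates.} Choose a constant $j_0$ such that $k_x\le1/2$ for $j>j_0$ and large $n$. The terms of $W$ with $j\le j_0$ have total standard deviation $O(m^{-1}\log m)$ and can be discarded. For the other terms, the eigenvalues of the covariance matrix of $(\Re\xi_x,\Im\xi_x)$ are bounded away from zero. The largest canonical correlation between two such vectors is thus $\varrho_{xy}=O(|E\xi_x\bar\xi_y|+|E\xi_x\xi_y|)$.

Even square-integrable functions of two centred, jointly Gaussian vectors have absolute correlation at most the square of the largest canonical correlation. This is Lemma 1 of Arcones (1994), applied in canonical coordinates with Hermite rank two. By \eqref{cov} and \eqref{bessel},
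\begin{align*}
\sum_{x\ne y}|a_xa_y|\,&\big|\Cov(\log|\xi_x|^2,\log|\xi_y|^2)\big|\\
&=O\Big(n^{-2}+\max_y|a_y|\sum_x|a_x|\beta_x+\Big(\sum_x|a_x|\beta_x\Big)^2\Big)=O(\delta^2).
\end{align*}
The error in the diagonal terms is $O(\sum a_x^2\beta_x)=O(\delta^2)$ as well.
\end{proof}

\noindent{\bf Proof of Theorem 1:} Write $V=V(S,s)$.

\emph{Upper bound.} The $(s,t)$ entry of the matrix of \eqref{new} is
\[
\sum_xa^{(s)}_x\ell_t(x)=\sum_\om u_s(\om)\big(\one_{H_t}(\om)+o(1)\big),
\]
so this matrix tends to the identity. By \eqref{spec}, $\tilde d-d$ is its inverse applied to the vector with entries
\[
e_s=\sum_xa_x^{(s)}\theta(x)+\sum_xa_x^{(s)}\log\frac{I(x)}{f(x)} .
\]
Note that $1+\al/(\al+1)=2-1/(\al+1)=r$. By \eqref{band} and \eqref{bias}, the first sum is at most $CLh_s^\al V$ in absolute value. Also
\[
\sum_x(a_x^{(s)})^2\sim\sum_{\om:\,u_s(\om)\ne0}\frac{u_s(\om)^2}{4m_{s,\om}}\sim\frac V{4nh_s}.
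\]
All bandwidths have order $1/\rho_n$, so Lemma 2 applies with $m$ the largest of them. It gives
\[
Ee_s^2\le C\Big(L^2h_s^{2\al}V^2+\frac V{nh_s}\Big)+o(\rho_n)=\big(2CV^{2/r}+o(1)\big)\rho_n .
\]
In the same way $Ee_t^2=O(\rho_n)$ for every $t\in S$. The inverse matrix therefore changes the risk only by $o(\rho_n)$.

\emph{Lower bound.} The two-point argument of Giraitis et al.\ (1997) is used with a different width at each pole. The direction of the perturbation comes from duality, as in optimal recovery (Donoho, 1994). By the duality of $\ell^r$ and $\ell^q$, there is $\Delta\in\mathbb R^S$ with $\|D_\Delta\|_q=1$ and $\Delta_s=V^{1/r}$.

Let $\psi(y)=(y^2-1-2\log|y|)\one\{|y|\le1\}$. For $0<b\le1$, define the periodic function
\[
g_b(\la)=\psi(\la/b)+2\log|2\sin(\la/2)|,\qquad|\la|\le\pi .
\]
The singularities at zero cancel, and $\psi(\pm1)=\psi'(\pm1)=0$. So $g_b$ is continuously differentiable, with $|g_b'(\la)|\le C/(b+|\la|)$ and, almost everywhere, $|g_b''(\la)|\le C/(b+|\la|)^2$. Consequently,
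\[
|g_b(x)-g_b(y)|\le C\log\Big(1+\frac{|x-y|}b\Big),\qquad
|g_b'(x)-g_b'(y)|\le C\min\Big(\frac{|x-y|}{b^2},\frac1b\Big).
\]
The H\"older constant of $g_b$, in the sense of Assumption 1, is therefore at most $C_1b^{-\al}$, where $C_1$ depends only on $\al$.

For small $\ep>0$, put
\[
d=\ep\Delta,\qquad b_\om=\big(2C_1\ep|D_\Delta(\om)|/L\big)^{1/\al},\qquad
\theta(\la)=\ep\sum_\om D_\Delta(\om)g_{b_\om}(\la-\om),
\]
omitting the terms with $D_\Delta(\om)=0$. The function $\theta$ is even, and each summand has H\"older constant at most $L/2$.

These constants do not accumulate as $\ep\to0$. Let $\delta_0$ be a quarter of the smallest gap between points of $\Omega$ on the circle. An arc shorter than $\delta_0$ is within distance $\delta_0$ of at most one pole, and on that arc the other summands have total H\"older constant $O(\ep)$. For points at least $\delta_0$ apart, use $\|\theta\|_\infty=O(\ep\log(1/\ep))$ if $\al\le1$, and $\|\theta'\|_\infty=O(\ep^{1-1/\al})$ if $\al>1$. Thus $(d,\theta)$ satisfies Assumptions 1 and 2 for small $\ep$.

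The corresponding spectral density is $e^w$, where
\[
w(\la)=\ep\sum_\om D_\Delta(\om)\psi\big((\la-\om)/b_\om\big),
\]
and these summands have disjoint supports. Let $2\pi\Gamma$ be the covariance matrix of the sample. The Kullback--Leibler divergence of its law from the law with $d=0$ and $\theta=0$ is $\mathcal K=\frac12(\operatorname{tr}\Gamma-n-\log\det\Gamma)$.

Prediction from a finite past has at least the error variance given by Kolmogorov's formula. Hence $\log\det\Gamma\ge\frac n{2\pi}\int w$. Since $\int(e^{a\psi}-1-a\psi)\le Ca^2$ for $|a|\le1/4$,
\[
\mathcal K\le\frac n{4\pi}\int_{-\pi}^\pi(e^w-1-w)\le Cn\ep^2\sum_\om b_\om D_\Delta(\om)^2\le CnL^{-1/\al}\ep^q .
\]
Take $\ep=c(L^{1/\al}/n)^{1/q}=c\rho_n^{1/2}$, with $c$ so small that $\mathcal K\le1/2$. By Pinsker's inequality, the two laws are within total variation distance $1/2$. Their values of $d_s$ differ by $\ep V^{1/r}$. Le Cam's two-point bound (Tsybakov, 2009, Ch.~2) gives $R_n(S,s)\ge\ep^2V^{2/r}/16$ for large $n$. \qed

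\medskip
\noindent{\bf Proof of Theorem 2:} By Theorem 1 and \eqref{single},
\begin{equation}\label{price}
c\,\big(s^\gamma V(S,s)\big)^{2/r}\le\Pi(S,s)\le C\big(s^\gamma V(S,s)\big)^{2/r}.
\end{equation}
Apply Proposition 1, noting that $2(1-\gamma)/r=2/(2\al+1)$ and $2\gamma/r=2\al/(2\al+1)$. \qed

\medskip
\noindent{\bf Proof of Theorem 3:} (a) Write $b=\la_m$, $z_j=z_{j,m}$ and $v=v_s$. Let $Z_t$ be the regressor $\ell_t$ after centring on each block $\{\om,-\om\}$, and let $Z$ be the matrix with columns $Z_t$. Then
\[
Z_t(\om+\la_j)=\one_{H_t}(\om)z_j+O(b),\qquad Z'Z=\sigma_m(G+O(b)).
\]
Hence $\hat d_s=\sum_xa_x\log I(x)$, with
\[
a_{\om+\la_j}=\sigma_m^{-1}\big\{v(\om)z_j+O\big(b(1+|z_j|)\big)\big\}.
\]
These weights sum to zero on each block and satisfy the conditions of Lemma 2. By \eqref{spec}, $\hat d_s-d_s=\mathcal B+W$, where
\begin{equation}\label{B}
\mathcal B=\sum_xa_x\theta(x)=\sum_\om\frac{v(\om)}{\sigma_m}\sum_jz_j\theta(\om+\la_j)+O\Big(b\max_{\om,j}|\theta(\om+\la_j)-\theta(\om)|\Big).
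\end{equation}
Lemma 2 gives
\begin{equation}\label{mse}
\tfrac12\mathcal B^2-o(m^{-1}+\rho_n)\le E(\hat d_s-d_s)^2-\frac{\pi^2\|v\|_2^2}{24m}\le2\mathcal B^2+o(m^{-1}+\rho_n).
\end{equation}

For the lower bound, take $d=0$ and
\[
\theta(\la)=c_1Lb^\al\sum_\om\operatorname{sign}(v(\om))\,\chi\big((\la-\om)/b\big),\qquad\chi(y)=(1-y^2)^2\one\{|y|\le1\}.
\]
For large $n$ the supports are disjoint. Then $\theta$ is even and continuously differentiable, and $\|\theta^{(k)}\|_\infty\le Cc_1Lb^{\al-k}$ for $k=0,1,2$. So Assumption 1 holds for a small constant $c_1$. Moreover,
\[
\frac1{\sigma_m}\sum_jz_j\chi(j/m)\to-\frac12\int_0^1(1+\log y)\chi(y)\,dy=\frac{32}{225},
\]
and the remainder in \eqref{B} is $O(b^{1+\al})$. Hence $\mathcal B\ge cL\|v\|_1b^\al$ for large $n$. By \eqref{mse} and the weighted arithmetic--geometric mean inequality,
\begin{align*}
\sup E(\hat d_s-d_s)^2&\ge c\Big\{\frac{\|v\|_2^2}m+L^2\|v\|_1^2\Big(\frac mn\Big)^{2\al}\Big\}-o(\rho_n)\\
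&\ge\big(c\|v\|_1^{2/(2\al+1)}\|v\|_2^{4\al/(2\al+1)}-o(1)\big)\rho_n
\end{align*}
for every bandwidth sequence that satisfies Assumption 3.

If $\al<2$, the remainder in \eqref{B} is $O(b^{1+\eta})=o(b^\al)$ uniformly in $\theta$. Then \eqref{bias} gives $|\mathcal B|\le CL\|v\|_1b^\al$ for large $n$. Choosing $m$ to balance the two terms in braces gives a matching upper bound. Part (a) now follows from Theorem 1.

(b) Take $S$ from Proposition 2(a). Then $\Pi(S,1)\le C$ by \eqref{price}. Admissibility gives $v_1(0)=1$, so $\|v_1\|_2\ge1$. Hence $U(S,1)\ge c\,4^{2N/(5(2\al+1))}$, and (a) applies.

(c) By \eqref{single},
\[
U(S,s)\le\big(\|v_s\|_1^2\big)^{1/(2\al+1)}\big(s\|v_s\|_2^2\big)^{2\al/(2\al+1)}.
\]
By Proposition 2, this is at most $36^N$ in general and at most $4$ for nested periods. \qed

\medskip
\noindent{\bf Proof of Proposition 3:} Keep the notation of the last proof, with target parameter $d_1$. Let $\theta(\la)=L\cos\la$, which satisfies Assumption 1. Taylor expansion gives
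\[
Z_t(\om+\la_j)=\begin{cases}z_j+O(b^2),&\om\in H_t,\\ \ell_t'(\om)\la_j+O(b^2),&\om\notin H_t .\end{cases}
\]
In the second case the block mean of $\ell_t$ is $\ell_t(\om)+O(b^2)$, because $\ell_t'$ is odd and periodic. Also $\sum_jz_j\la_j^2\sim-\frac49mb^2$ and $\sum_j\la_j^2\sim\frac13mb^2$. Subtracting $\theta(\om)$ on each block and pairing $\om$ with $-\om$ gives
\[
\frac1{mb^2}\sum_xZ_t(x)\theta(x)\to-\frac29\sum_{\om\in H_t}\theta''(\om)+\frac13\sum_{\om\in\Omega\setminus H_t}\ell_t'(\om)\theta'(\om).
\]
For $t=s$ the limit is zero. For $t=1$ one has $\ell_1'(\om)\theta'(\om)=L(1+\cos\om)$, so the limit is
\[
\frac{2L}9+\frac{L(s-2)}3=\frac{L(3s-4)}9 .
\]
Since $Z'Z\sim4mG$ and $(G^{-1})_{11}=\|v_1\|_2^2=s/(s-1)$,
\[
\mathcal B\sim\frac{Ls(3s-4)}{36(s-1)}\,b^2 .
\]
As in the last proof, \eqref{mse} shows that the risk of $\hat d_1$ is at least $(cs^{2/5}-o(1))\rho_n$ for every bandwidth sequence. Here $v_1$ equals $1$ at zero and $-1/(s-1)$ on the rest of $H_s$, so $V(S,1)\le2$. Theorem 1 then gives $\Lambda(S,1)\ge cs^{2/5}$.

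For $\bar d_1$, the matrix of the system again tends to the identity. The term corresponding to $\mathcal B$ is asymptotic to
\[
-\frac{b^2}{18}\sum_\om v_1(\om)\theta''(\om)=\frac{Ls}{18(s-1)}\,b^2 .
\]
When $m\asymp n^{4/5}$, Lemma 2 shows for both estimators that the remaining bias is $o(b^2)$ and that the variance is asymptotic to $\pi^2\|v_1\|_2^2/(24m)$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aistleitner, C., Berkes, I. and Seip, K. (2015). GCD sums from Poisson integrals and systems of dilated functions. \emph{J. Eur. Math. Soc.} 17, 1517--1546.
\item Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.} 22, 2242--2274.
\item Arteche, J. and Robinson, P. M. (2000). Semiparametric inference in seasonal and cyclical long memory processes. \emph{J. Time Ser. Anal.} 21, 1--25.
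\item de la Bret\`eche, R. and Tenenbaum, G. (2019). Sommes de G\'al et applications. \emph{Proc. London Math. Soc.} 119, 104--134.
\item Chan, K.-S. and Tsai, H. (2012). Inference of seasonal long-memory aggregate time series. arXiv:1211.5513.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\item Geweke, J. and Porter-Hudak, S. (1983). The estimation and application of long memory time series models. \emph{J. Time Ser. Anal.} 4, 221--238.
\item Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{J. Time Ser. Anal.} 18, 49--60.
\item Hurvich, C. M., Deo, R. and Brodsky, J. (1998). The mean squared error of Geweke and Porter-Hudak's estimator of the memory parameter of a long-memory time series. \emph{J. Time Ser. Anal.} 19, 19--46.
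\item Iouditsky, A., Moulines, E. and Soulier, P. (2001). Adaptive estimation of the fractional differencing coefficient. \emph{Bernoulli} 7, 699--731.
\item Montgomery, H. L. and Vaughan, R. C. (2007). \emph{Multiplicative Number Theory I. Classical Theory}. Cambridge University Press.
\item Reisen, V. A., Palma, W., Arteche, J. and Zamprogno, B. (2010). Seasonal fractional long-memory processes. A semiparametric estimation approach. arXiv:1011.5631.
\item Robinson, P. M. (1995). Log-periodogram regression of time series with long range dependence. \emph{Ann. Statist.} 23, 1048--1072.
\item Soulier, P. (2009). Best attainable rates of convergence for the estimation of the memory parameter. arXiv:0906.0180.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Ziegler, G. M. (1991). Posets with maximal M\"obius function. \emph{J. Combin. Theory Ser. A} 56, 203--222.
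\end{list}

\end{document}
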